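# Shape Without Parameter Dependence: Gaussian Noise on a Few Fixed Weights Recovers Sparse Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

HaoChen, Wei, Lee and Ma (2020) proved that label noise recovers a sparse ground truth in the quadratically-parameterized model from a large initialization, while Langevin diffusion with spherical noise has no stationary distribution. They attributed the gap to the dependence of label noise on the parameter. We construct an example showing that their negative result cannot be extended to parameter-independent noise. We keep the Langevin update, with constant learning rate and temperature, and apply the Gaussian noise only to a fixed random set of coordinates. With polylogarithmically many noisy coordinates, full-batch gradient descent recovers an $r$-sparse ground truth from $\widetilde O(r^2)$ samples in polynomial time. For single-sample SGD, one noisy coordinate and $\widetilde O(r)$ samples suffice. We determine the error along the whole run up to a factor $1+o(1)$. In contrast, the diffusion with the same noise covariance needs $\Omega(d)$ samples.

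## 1 Introduction

An over-parameterized model has many interpolating solutions, and the noise in the optimizer helps decide which one is found. HaoChen et al. (2020) made this precise for the model $f_v(x)=\langle v^{\odot2},x\rangle$. Their Theorem 2.1 shows that SGD with large label noise and a three-stage schedule recovers an $r$-sparse ground truth from $\widetilde O(r^2)$ samples. Their Theorem 2.2 shows that the Gibbs measure associated with spherical Gaussian noise is not normalizable when $v^\star=0$ and $n\le d/3$.

The two noises differ in two ways: label noise is anisotropic, and its covariance depends on the parameter. HaoChen et al. regard the second difference as the fundamental one, since it draws the iterates toward regions where the noise is weak. This suggests strengthening their negative result to cover every Gaussian noise with a fixed covariance.

We show that this strengthening is false. The covariance in our example is a diagonal matrix of zeros and ones, chosen without looking at the parameter, the data or the time. With full-batch gradients, so that no other noise is present, it matches the sample complexity of their label noise theorem up to logarithmic factors. With single-sample gradients, a covariance of rank one gives nearly linear dependence on $r$.

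The noisy coordinates keep the residual from vanishing. Every finite gradient step with a nonzero residual then shrinks the remaining coordinates at second order. We prove that this shrinkage is almost the same for almost all coordinates, so it acts like weight decay at an explicit rate. The effect is absent in continuous time. Hence passing from the algorithm to its diffusion, as in the negative result of HaoChen et al., can change the sample complexity from polylogarithmic to linear in $d$ when the noise is anisotropic.

### 1.1 Additional Related Works

Blanc et al. (2020) and Damian et al. (2021) showed that label noise penalizes sharpness. Li et al. (2022) proved sparse recovery with label noise from $O(r\log d)$ samples as the learning rate vanishes. Pillaud-Vivien et al. (2022) connected its diffusion model to a weighted Lasso. These results use parameter-dependent covariances. Orvieto et al. (2022, 2023) obtain regularizers, including an $\ell_1$ penalty, from parameter-independent perturbations that are anticorrelated across steps. To our knowledge, no earlier recovery guarantee from large initialization uses only i.i.d. additive noise.

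The closest technical work is Even et al. (2023), which builds on Pesme et al. (2021). They showed that accumulated squared gradients, which they call the *gain*, reduce the effective initialization. Equation (5) below is their identity in our parameterization; see also Kunin et al. (2021) on conservation laws broken by discretization. Even et al. found that the gain of full-batch descent is uneven and can harm recovery, and Sanyal et al. (2026) modify the update to redistribute it. Sander et al. (2024) observed that added Gaussian noise can further reduce the effective initialization of SGD. Our task is to prove that a fixed noise makes the gain both large and even, without inflating the coordinates that receive it.

We also borrow two ideas. Averaging the residual through a Lyapunov equation follows Blanc et al. (2020) and Li et al. (2022). Our energy balance is a fluctuation–dissipation relation in the style of Yaida (2019).

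## 2 Setup and Main Results

### 2.1 Setup and Backgrounds

**Model and data.** The inputs $x^{(1)},\dots,x^{(n)}$ are i.i.d. $\mathcal N(0,I_d)$, and $y^{(i)}=f_{v^\star}(x^{(i)})$. The ground truth $v^\star\in\{0,1\}^d$ has support $S$ with $|S|\le r$, where $r\ge1$.

**Loss function.** Let $\ell^{(i)}(v)=\frac14(f_v(x^{(i)})-y^{(i)})^2$ and $\mathcal L=\frac1n\sum_i\ell^{(i)}$.

**Initialization.** We start from any fixed $v^{[0]}\in[\tau,2\tau]^d$ with $\tau\ge1$. This includes $\tau\mathbf 1$.

**Masked Gaussian noise.** Fix a set $B\subset[d]\setminus S$ of size $m$. A uniformly random set of size $m$ avoids $S$ with probability at least $1-mr/d$, so choosing $B$ requires no knowledge of $v^\star$. Let $I_B$ be the diagonal indicator matrix of $B$. The update is

$$
v^{[t+1]}=v^{[t]}-\eta\,\widehat\nabla_t+\sqrt{2\eta/\lambda}\;\xi_t,\qquad \xi_t\sim\mathcal N(0,I_B)\ \text{ i.i.d.}\tag{1}
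$$

For **GD**, $\widehat\nabla_t=\nabla\mathcal L(v^{[t]})$. For **SGD**, $\widehat\nabla_t=\nabla\ell^{(i_t)}(v^{[t]})$ with independent uniform indices $i_t\in[n]$. The labels are never perturbed. Replacing $I_B$ by $I_d$ in the GD update gives the Langevin dynamics of HaoChen et al.

**Notations.** Given a target error $\epsilon\in(0,1]$, put $R=d\tau/\epsilon$ and $L=\log R$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. Unmarked norms are Euclidean or operator norms. Throughout, $d$ exceeds a sufficiently large absolute constant.

### 2.2 Main Results

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds in each of these two cases.*

| | noisy coordinates | sample size | rate |
|---|---|---|---|
| GD | $m=\lceil L^5\rceil$ | $r^2L^{50}\le n\le d^{1/3}/L^2$ | $\kappa=m\eta^2/(n\lambda)$ |
| SGD | $m=1$ | $rL^{28}\le n\le d/L^{13}$ | $\kappa=\eta^2/\lambda$ |

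*Let $1/\eta$ and $\lambda$ be any numbers in $[R^C,\exp(L^{3/2})]$, and let $T=\lceil3L/\kappa\rceil$. With probability at least $0.99$ over the data and the algorithm, the iterates (1) satisfy*

$$
\big\|(v^{[t]})^{\odot2}-(v^\star)^{\odot2}\big\|_1=\big(1+O(L^{-3})\big)\,\|v^{[0]}\|^2\,e^{-\kappa t}\qquad\text{for all }t\le T,\tag{2}
$$

*and $\|v^{[T]}-v^\star\|_\infty<\epsilon$.*

Taking $1/\eta=\lambda=R^C$ makes $T$ polynomial in $d$, $\tau$ and $1/\epsilon$. Because (2) is two-sided, it also gives a lower bound on the time needed to reach a given $\ell_1$ error. We have not optimized the exponents, and the theorem is an asymptotic statement.

The covariance need not be singular. The iterate $v^{[T]}$ is a continuous function of the noise vectors, so $\|v^{[T]}-v^\star\|_\infty<\epsilon$ still holds with probability $0.98$ for the covariance $I_B+\varsigma I_d$ when $\varsigma>0$ is small enough.

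The next result shows that the corresponding diffusion fails.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that, if $n\le cd$ and $|B\cup S|\le d/6$, the following holds with probability at least $0.99$ over the data. Let $v(t)$ be any continuous path with $v(0)\in[\tau,2\tau]^d$ and $\dot v_k=-\partial_k\mathcal L(v)$ for all $k\notin B$. Then at every time, at least $d/6$ coordinates outside $S$ satisfy $v_k(t)\ge\tau$.*

This covers $dv=-\nabla\mathcal L\,dt+\sqrt{2/\lambda}\,I_B\,dW$ under every temperature schedule and stopping rule. It is consistent with Theorem 2.1, since the decay rate per unit of continuous time is $\kappa/\eta$, which vanishes with $\eta$.

## 3 Analysis Overview of Masked Gaussian Noise (Theorem 2.1)

Let $g_k\sim\mathcal N(0,I_n)$ be the $k$-th column of the data matrix. Put $a_k=g_k/\sqrt n$ and $A=[a_1,\dots,a_d]$, and let $P$ be the orthogonal projection onto $\operatorname{span}\{a_k:k\in B\}$. Define

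$$
u=v^{\odot2},\quad \rho=A(u-u^\star),\quad H=\sum_k u_ka_ka_k^\top,\quad H_B=\sum_{k\in B}u_ka_ka_k^\top,\quad\sigma^2=\frac{2\eta}{\lambda},
$$

where $u^\star=(v^\star)^{\odot 2}$. The update (1) becomes

$$
v_k\leftarrow v_k(1-\eta\,a_k^\top\hat\rho)+\sigma\xi_k,\tag{3}
$$

with $\hat\rho=\rho$ for GD and $\hat\rho=n\rho_{i_t}\mathbf e_{i_t}$ for SGD. In both cases $\hat\rho$ has conditional mean $\rho$.

### 3.1 Warm-up: Where the Rate Comes From

This subsection is heuristic and is not used in the proofs. Consider GD with $v^\star=0$. In one step, the noise adds about $m\sigma^2$ to $\|v\|^2$ and the gradient removes about $2\eta\|\rho\|^2$. If the norm stays bounded, the time average of $\|\rho\|^2$ must be $m/\lambda$.

For $k\notin B$, one step changes $\log u_k$ by about $-2\eta a_k^\top\rho-\eta^2(a_k^\top\rho)^2$. The first-order terms sum to a vector in the row space of $A$, which cannot be negative in all coordinates. The second-order term is never positive, and its typical size is $\eta^2\|\rho\|^2/n\approx\kappa$. This predicts (2).

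Two things could go wrong. The noisy coordinates could escape, as they do under spherical noise. Alternatively, some other coordinates could become large and force the residual to be orthogonal to their columns, after which they would stop shrinking. The proof controls both possibilities.

### 3.2 Step 1: The Structure of Good Iterates

Call a quantity *negligible*, written $\mathrm{negl}$, if its norm is at most $R^{O(1)}(\eta^{1/2}+\lambda^{-1/2})$. Exponents in $R^{O(1)}$ never depend on $C$. For large $C$, negligible terms are therefore smaller than every fixed power of $1/R$ that appears below.

We use the parameters

$$
\text{GD: }\ \alpha=L^9\sqrt{r/n},\ \ \delta=n\sqrt{L/d};\qquad\text{SGD: }\ \alpha=L^{-5},\ \ \delta=\sqrt{nL/d},
$$

together with $s=\lfloor10n\alpha^2\rfloor$ and $\Delta=\sqrt n\,\alpha/\sqrt{mL}$. The hypotheses give

$$
L^9\sqrt r\le\sqrt n\,\alpha,\quad\alpha\le L^{-5},\quad\sqrt m\,\delta\le\alpha/L;\qquad\text{for GD also }\ s\le10\sqrt nL^{-7},\ \ \sqrt n\,\delta\le L^{-5/2}.\tag{4}
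$$

Let $J=[d]\setminus(S\cup B)$ and $N=\sum_{j\in J}u_j^{[0]}$. We summarize the history by

$$
w_t=-\frac{2\eta}{\sqrt n}\sum_{t'<t}\hat\rho_{t'},\qquad\Gamma_t=\frac{\eta^2}{n}\sum_{t'<t}\hat\rho_{t'}\hat\rho_{t'}^\top.
$$

Dropping the time index, put

$$
\theta_k=g_k^\top w,\quad G_k=g_k^\top\Gamma g_k,\quad q=\operatorname{tr}\Gamma,\quad\beta=Ne^{-q}/n,\quad K=(I+2\Gamma)^{-1}.
$$

Here $G_k$ is the gain of coordinate $k$, and $q$ is the typical gain.

A positive semidefinite matrix $\Gamma$ is *admissible* if $\|\Gamma\|\le7L^{-4}$ and $\operatorname{tr}\Gamma\le4L$. For SGD we also require it to be diagonal, which $\Gamma_t$ always is. We allow an exceptional set of coordinates. For SGD let $\mathcal E_t=\emptyset$, and for GD let

$$
\mathcal E_t=\big\{j\in J:\ |g_j^\top P\Gamma_{t'}Pg_j-\operatorname{tr}(P\Gamma_{t'})|>\tfrac14\ \text{ for some }t'\le t\big\}.
$$

**Definition 3.1.** Time $t$ is *good* if both of the following hold.

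1. $\Gamma$ is admissible, $\|w\|\le\alpha$, and $\|\rho\|\le\sqrt n\,\delta\beta$.
2. $G_k\le L^8$ for all $k\notin B$, and $|G_j-q|\le\frac12$ for all $j\in J\setminus\mathcal E_t$.

Let $t^\ast$ be the first time in $[0,T]$ that is not good, or $T+1$ if there is none.

From now on we condition on the properties of the data in Lemmas E.1 and E.2. The first lemma says that $H$ is nearly a multiple of the identity, plus a contribution from few columns.

**Lemma 3.2.** *Let $t<t^\ast$. Then $|\mathcal E_t|\lesssim L^{11}$. For $k\notin B$ we have $v_k>0$ and*

$$
\log u_k=\log u_k^{[0]}+\theta_k-G_k+\mathrm{negl}.\tag{5}
$$

*The set $U=S\cup B\cup\{j\in J:\theta_j-G_j+q>1\}$ has at most $s$ elements. There are $\chi=1+O(L^{-3})$ and numbers $D_k\ge0$ for $k\in U$, with $D_k=u_k$ on $S\cup B$, such that the vector $c\in\mathbb R^U$ given by $c_k=(u_k^\star-D_k)/(\chi\beta)$ satisfies*

$$
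H=\chi\beta(I+E)+\sum_{k\in U}D_ka_ka_k^\top,\qquad E=K-I+Kww^\top K+O(\delta),\tag{6}
$$

$$
\sqrt nKw=A_Uc+O(\sqrt n\,\delta),\qquad\|c\|\lesssim\sqrt n\,\alpha,\qquad\|\theta_U-c\|\le\Delta-2,\tag{7}
$$

$$
\|u-u^\star\|_1=(1+O(L^{-3}))\,Ne^{-q}.\tag{8}
$$

*In particular, $\|E\|\lesssim L^{-4}$, $\|v\|\le R^{O(1)}$, and $H\succeq\frac\beta2I\succeq\frac\mu2I$ with $\mu=R^{-4}$.*

### 3.3 Step 2: Averaging the Residual

In this step, "with high probability" means with probability $1-e^{-\Omega(L^2)}$. After a short initial period the residual is small.

**Lemma 3.3.** *Let $t_0=\lceil4L^2/(\eta\mu)\rceil$. With high probability, $\|\rho_t\|\le2\|\rho_0\|+\mathrm{negl}$ for all $t<t^\ast$, and $\|\rho_t\|^2\le R^{O(1)}/\lambda$ for $t_0\le t<t^\ast$.*

The shape of its fluctuations is described by the solution $\Lambda$ of $H\Lambda+\Lambda H=2H_B$. Write $\bar\Lambda_t=\frac1T\sum_{t'<t}\Lambda_{t'}$.

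**Lemma 3.4.** *With high probability, for all $t<t^\ast$ we have $q_t=\kappa t+\mathrm{negl}$ and*

$$
\Gamma_t=\frac{6L}{m}\bar\Lambda_t+\mathrm{negl}\ \ \text{(GD)},\qquad\Gamma_t=6L\operatorname{diag}(\bar\Lambda_t)+\mathrm{negl}\ \ \text{(SGD)}.
$$

The following estimate will keep the noisy coordinates from escaping.

**Lemma 3.5.** *With high probability, $\theta_k\ge\log u_k-\Delta-L^2$ for all $k\in B$ and $t<t^\ast$.*

### 3.4 Step 3: The Gain Is Even

We have $\Lambda=2\int_0^\infty e^{-xH}H_Be^{-xH}dx$. Since $0\preceq H_B\preceq H$, this gives $0\preceq\Lambda\preceq I$. Plancherel's theorem gives

$$
\Lambda=\frac1\pi\sum_{k\in B}u_k\int_{\mathbb R}(H+\mathrm i\nu I)^{-1}a_ka_k^\top(H-\mathrm i\nu I)^{-1}\,d\nu.\tag{9}
$$

Call a unit vector $z\in\mathbb C^n$ a *mode* if $(H+\mathrm i\nu I)z$ lies in the complex span of $\{a_k:k\in B\}$ for some real $\nu$. By (9), $\Lambda$ is a nonnegative mixture of matrices $zz^\ast$ over modes, with total mass $\operatorname{tr}\Lambda$. It thus suffices to control individual modes. The next lemma does so without any upper bound on the ratios $D_k/\beta$, which become very large on $S$.

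**Lemma 3.6.** *For $t<t^\ast$, every mode satisfies $\|(I-P)z\|\lesssim L^{-4}$. For GD, it also satisfies*

$$
|g_k^\top z|\lesssim L^3\quad(k\notin B),\qquad|g_j^\top(I-P)z|\lesssim L^{-3/2}\quad(j\in J\setminus\mathcal E_t).
$$

Appendices A–C prove these lemmas. Appendix D shows that together they improve every inequality in Definition 3.1. Hence all times up to $T$ are good, and (8) gives the theorem.

## 4 Analysis of the Diffusion (Theorem 2.2)

In continuous time the gain is zero, and the proof is short.

*Proof of Theorem 2.2.* For $k\notin B$ we have $\dot v_k=-v_ka_k^\top\rho$. Therefore $v_k(t)=v_k(0)\exp(a_k^\top z(t))$ with $z(t)=-\int_0^t\rho$.

Halfspaces through the origin of $\mathbb R^n$ have VC dimension $n$, and each has Gaussian measure at least $1/2$. For a class of VC dimension $n$ and $d$ independent samples, the expected uniform deviation of the empirical measure is $O(\sqrt{n/d})$ (Vershynin, 2018, Chapter 8). By Markov's inequality, if $c$ is small, then with probability $0.99$ every $z\in\mathbb R^n$ satisfies $a_k^\top z\ge0$ for at least $d/3$ indices $k$. At least $d/6$ of these lie outside $B\cup S$, and for them $v_k(t)\ge\tau$. ∎

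## 5 Conclusion

Parameter dependence of the noise is not necessary for sparse recovery in the quadratically-parameterized model. A fixed Gaussian noise on a few coordinates suffices, through an effect that the diffusion limit discards. We do not know whether the full-batch result holds with $\widetilde O(r)$ samples, or what happens long after time $T$.

## A Proof of Step 1 (Lemma 3.2)

**The exceptional set.** Only GD needs an argument. The quantities $\operatorname{tr}(P\Gamma_{t'})$ and $g_j^\top P\Gamma_{t'}Pg_j$ are nondecreasing in $t'$, and the former is at most $4L$. Split $\{0,\dots,t\}$ greedily into $O(L)$ intervals on each of which the trace varies by at most $1/8$. By monotonicity, each $j\in\mathcal E_t$ has deviation greater than $1/8$ at an endpoint of some interval. Lemma E.1(c) then gives $|\mathcal E_t|\lesssim Lm^2\lesssim L^{11}$.

**Equation (5).** At every earlier step, $x=\eta a_k^\top\hat\rho$ satisfies $|x|\le R^{O(1)}\eta$. Hence $v_k$ stays positive, and $\log(1-x)^2=-2x-x^2+O(|x|^3)$. Summing over time gives (5), with error at most $R^{O(1)}\eta G_k$.

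**The size of $U$.** Each $j\in(U\cap J)\setminus\mathcal E_t$ has $\theta_j>1/2$. If $\lceil9n\alpha^2\rceil$ indices had $\theta_j>1/2$, their squares would sum to more than $2n\|w\|^2$, contradicting Lemma E.1(a). Since $n\alpha^2\ge rL^{18}$,

$$
|U|\le r+m+O(L^{11})+9n\alpha^2\le s.
$$

**Equations (6)–(8).** For $j\in J$, put

$$
\phi_j=\theta_j-G_j+q,\qquad\bar u_j=u_j\min(1,e^{1-\phi_j}),\qquad D_j=u_j-\bar u_j.
$$

Then $D_j\ge0$, and $D_j=0$ outside $U$. By (5), $\bar u_j=n\beta\,\pi_je^{\min(\phi_j,1)}(1+\mathrm{negl})$, where $\pi_j=u_j^{[0]}/N$. Lemma E.2 yields

$$
\sum_{J}\bar u_j=n\beta(\chi+O(\delta)),\qquad\sum_J\bar u_ja_j=\sqrt n\beta(\chi Kw+O(\delta)),\qquad\sum_J\bar u_ja_ja_j^\top=\chi\beta(I+E).
$$

The third identity is (6). Since $\rho=\sum_J\bar u_ja_j-\chi\beta A_Uc$ and $\|\rho\|\le\sqrt n\delta\beta$, the second identity gives the first part of (7). Lemma E.1(a) then gives $\|c\|\lesssim\sqrt n\alpha$. Using $w=Kw+2\Gamma Kw$, we obtain

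$$
\theta_U-c=(A_U^\top A_U-I)c+2\sqrt nA_U^\top\Gamma Kw+O(\sqrt n\delta).
$$

This has norm $O(\sqrt n(L^{-4}\alpha+\delta))$, which is at most $\Delta-2$ by (4).

Finally, $\|u-u^\star\|_1=\sum_J\bar u_j+\chi\beta\|c\|_1$ and $\|c\|_1\le\sqrt s\|c\|\lesssim n\alpha^2$. This proves (8). The remaining assertions follow from (6), (8), $N\ge n$ and $q\le4L$. ∎

## B Proof of Step 2 (Lemmas 3.3–3.5)

Note that $\log T=O(L^{3/2})$. We replace every noise entry $\xi$ by $\xi\mathbf 1\{|\xi|\le L\}$, which changes the run with probability $e^{-\Omega(L^2)}$. The entries on $B$ are now independent, symmetric, bounded by $L$, and of variance $1-\mathrm{negl}$. Let $\mathbb E_t$ denote expectation given the past.

Squaring (3) shows that, for $t<t^\ast$,

$$
\rho_{t+1}=(I-2\eta H)\rho+\zeta+e,\qquad\zeta=2\sigma\sum_{k\in B}v_k\xi_ka_k-2\eta H(\hat\rho-\rho).\tag{10}
$$

Here $\mathbb E_t\zeta=0$, $\|\zeta\|\le R^{O(1)}(\sigma+\eta\|\rho\|)$, and $\|e\|\le R^{O(1)}(\sigma^2+\eta^2\|\rho\|^2)$.

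*Proof of Lemma 3.3.* Let $W_t=\|\rho_t\|^2$. We have $\|I-2\eta H\|\le1-\eta\mu$ and $\|\rho\|\le R^{O(1)}$. So (10) gives, for some $M=R^{O(1)}$ with $M\ge R/\mu$,

$$
W_{t+1}\le(1-\eta\mu)W_t+Z_t+M^2\sigma^2,\qquad\mathbb E_tZ_t=0,\qquad|Z_t|\le M\sqrt{W_t}\,(\sigma+\eta\sqrt{W_t}).
$$

Put $\omega=M^4\sigma^2/\eta=2M^4/\lambda$, $Y_t=W_t+\omega$ and $p=L^2$. Then $|Z_t|/Y_t\le2\sqrt\eta/M$ and $M^2\sigma^2/Y_t\le\eta/M^2$.

If $W_t<\omega$, then $Y_{t+1}\le3\omega$. If $W_t\ge\omega$, the inequality $1+x\le e^x$ and Hoeffding's lemma give

$$
\mathbb E_tY_{t+1}^p\le Y_t^p\exp\Big(-\frac{p\eta\mu}2+\frac{p\eta+2p^2\eta}{M^2}\Big)\le e^{-p\eta\mu/4}Y_t^p.
$$

By induction,

$$
\mathbb E\big[Y_t^p\mathbf 1\{t\le t^\ast\}\big]\le(e^{-\eta\mu t/4}Y_0)^p+t(3\omega)^p.
$$

Markov's inequality and a union bound show that $Y_t\le3\max(e^{-\eta\mu t/4}Y_0,3\omega)$ for all $t<t^\ast$, except with probability $(T+1)^23^{-p}$. Both claims follow, since $e^{-L^2}W_0\le1/\lambda$. ∎

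*Proof of Lemma 3.4.* All martingales below are stopped at $t^\ast$ or at the first failure of Lemma 3.3. From $t_0$ until that time, $\rho$ is negligible and $\eta\|\rho\|^2\le R^{O(1)}\sigma^2$. In particular, each step moves $v$ by at most $R^{O(1)}\sigma$.

Suppose $F_t$ is adapted, bounded by $R^{O(1)}$, and has increments bounded by $R^{O(1)}\sigma$. Azuma's inequality and $T\sigma^2\ge1/\eta$ give, with high probability and for all such $t$,

$$
\frac1{T\sigma^2}\Big|\sum_{t'=t_0}^{t-1}\mathbb E_{t'}[F_{t'+1}-F_{t'}]\Big|\le\frac{R^{O(1)}(1+\sigma\sqrt T)}{T\sigma^2}=\mathrm{negl}.\tag{11}
$$

We apply this twice. First take $F=\|v\|^2-\sum_{k\in S}\theta_k$. By (3),

$$
\mathbb E_t[F_{t+1}-F_t]=-2\eta\|\rho\|^2+m\sigma^2+\sigma^2\mathrm{negl}.\tag{12}
$$

Second, take the entries of $F=\mathcal T(\rho\rho^\top)$, where $\mathcal T$ is the inverse of the map $X\mapsto HX+XH$. By (10),

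$$
\mathbb E_t[\rho_{t+1}\rho_{t+1}^\top-\rho\rho^\top]=-2\eta(H\rho\rho^\top+\rho\rho^\top H)+4\sigma^2H_B+\sigma^2\mathrm{negl}.
$$

We must also account for the change in $\mathcal T$. Along the step $H\succeq\frac\mu4I$, so $\mathcal T$ and its first two derivatives in $v$ are bounded by $R^{O(1)}$. Thus $\mathcal T_{t+1}-\mathcal T_t$ has norm at most $R^{O(1)}\sigma$, and its conditional mean has norm at most $R^{O(1)}(\eta\|\rho\|+\sigma^2)$. It follows that

$$
\big\|\mathbb E_t(\mathcal T_{t+1}-\mathcal T_t)(\rho_{t+1}\rho_{t+1}^\top)\big\|\le R^{O(1)}\big[(\eta\|\rho\|+\sigma^2)\|\rho\|^2+\sigma^2(\|\rho\|+\sigma)\big]=\sigma^2\mathrm{negl}.
$$

Since $\Lambda=\mathcal T(2H_B)$, we conclude that

$$
\mathbb E_t[F_{t+1}-F_t]=-2\eta\rho\rho^\top+2\sigma^2\Lambda+\sigma^2\mathrm{negl}.\tag{13}
$$

Combining (11)–(13) gives

$$
\frac{\eta}{T\sigma^2}\sum_{t'<t}\rho_{t'}\rho_{t'}^\top=\bar\Lambda_t+\mathrm{negl},\qquad\operatorname{tr}\bar\Lambda_t=\frac{mt}{2T}+\mathrm{negl}.
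$$

We have included the first $t_0=R^{O(1)}/\eta$ steps. They contribute negligibly to every term here and to $\Gamma_t$, because $T\sigma^2\ge1/\eta$ and $T\ge\eta^{-2}$.

For GD, the lemma follows from $T\eta\sigma^2/n=6L/m+\mathrm{negl}$.

For SGD, $\mathbb E_t\hat\rho\hat\rho^\top=n\operatorname{diag}(\rho\rho^\top)$. After $t_0$ the increments of $\Gamma$ are at most $R^{O(1)}\kappa$. By Azuma's inequality, replacing them by their conditional means costs $R^{O(1)}\kappa\sqrt T=\mathrm{negl}$. The lemma then follows from $T\eta\sigma^2=6L+\mathrm{negl}$. ∎

*Proof of Lemma 3.5.* Fix $k\in B$ and let $V_t=|v_k|e^{-\theta_k/2}$. With $x=\eta a_k^\top\hat\rho$,

$$
V_{t+1}=|v_k(1-x)+\sigma\xi_k|\,e^xe^{-\theta_k/2}.
$$

Let $t<t^\ast$. If $u_k>\beta$, the step is too small to change the sign of $v_k$. Since $\xi_k$ is centered and independent of $x$, and $(1-x)e^x\le1$, we get $\mathbb E_tV_{t+1}\le V_t$.

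If $u_k\le\beta$, then $c_k\ge-2$, so $\theta_k\ge-\Delta$ by (7). In this case $V_{t+1}\le R^{O(1)}e^{\Delta/2}$.

Consequently, at any stopping time bounded by $t^\ast$, the expectation of $V$ is at most $(T+2)R^{O(1)}e^{\Delta/2}$. Stop when $V$ first exceeds $e^{(\Delta+L^2)/2}$. Markov's inequality and a union bound over $B$ finish the proof. ∎

## C Proof of Step 3 (Lemma 3.6)

Let $z$ be a mode with frequency $\nu$, and put $\gamma=\chi\beta+\mathrm i\nu$. By (6), there are coefficients $b\in\mathbb C^U$ such that

$$
z=A_Ub+z_E,\qquad z_E=-\frac{\chi\beta}{\gamma}Ez,\qquad b_k=-\frac{D_k}{\gamma}a_k^\top z\quad(k\in U\setminus B).
$$

We have $\|z_E\|\lesssim L^{-4}$, and so $\|b\|\lesssim1$ by Lemma E.1(a). Set $b_k=D_k=0$ outside $U$. For $k\notin B$ define

$$
h_k=\sum_{l\in U\setminus\{k\}}b_l\,a_k^\top a_l+a_k^\top z_E=\Big(1+\frac{D_k\|a_k\|^2}{\gamma}\Big)a_k^\top z.
$$

A complex number $x$ with nonnegative real part satisfies $|1+x|\ge\max(1,|x|)$. Therefore

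$$
|a_k^\top z|\le|h_k|,\qquad|b_k|\le2|h_k|.\tag{14}
$$

Lemma E.1(a) gives $\|h_{U\setminus B}\|\lesssim L^{-4}$. By (14), the vector $z'=\sum_{k\in U\setminus B}b_ka_k+z_E$ has norm $O(L^{-4})$. The first claim follows because $(I-P)z=(I-P)z'$.

Now consider GD. We have $K-I=-2K\Gamma$ and $\|\Gamma g_k\|^2\le\|\Gamma\|G_k$. With (4) and (6), this gives

$$
|g_k^\top z_E|\le\|Eg_k\|\lesssim\|\Gamma g_k\|+\sqrt n(\alpha^2+\delta)\lesssim L^{-2}(1+\sqrt{G_k}).\tag{15}
$$

Let $\bar h=\sqrt n\max_{k\notin B}|h_k|$. Split the sum defining $h_k$ into $l\in B$ and $l\notin B$. Lemma E.1(b), (14), (15) and $G_k\le L^8$ give

$$
\bar h\lesssim\sqrt{mL}+s\sqrt{L/n}\;\bar h+L^2.
$$

Since $s\sqrt{L/n}\lesssim L^{-6}$, we get $\bar h\lesssim L^3$. By (14), this proves the second claim.

Finally, let $j\in J\setminus\mathcal E_t$, so that $G_j\lesssim L$. We first show that $j\notin U$. If $j\in U$, then $\theta_j>1/2$ and $c_j\le0$. On the other hand, (7) and Lemma E.1(b) would give

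$$
\theta_j=a_j^\top A_Uc+2g_j^\top\Gamma Kw+O(\sqrt n\delta)\le O\big(s\sqrt{L/n}+\alpha+\sqrt n\delta\big)<\tfrac12,
$$

which is a contradiction. Hence $b_j=0$. Using (14), (15) and Lemma E.1(b) and (c),

$$
|g_j^\top(I-P)z|\le|g_j^\top z'|+\|Pg_j\|\,\|z'\|\lesssim s\sqrt{L/n}\;\bar h+L^{-3/2}+\sqrt mL^{-4}\lesssim L^{-3/2}.\qquad∎
$$

## D Proof of Theorem 2.1

Work on the event that Lemmas E.1, E.2 and 3.3–3.5 hold and that no noise entry was truncated. It has probability at least $0.99$.

By Lemma E.1(b) and $N\ge\tau^2d/2$,

$$
\|\rho_0\|/\beta_0\le16n/\sqrt d\le16\sqrt n\,\delta/\sqrt L.\tag{16}
$$

So time $0$ is good. Fix $t<t^\ast$. We show that every inequality in Definition 3.1 holds at time $t$ with room to spare.

**The trace and the residual.** Lemma 3.4 gives $q\le3L+\mathrm{negl}$. For $t\ge t_0$ the residual is negligible. For $t<t_0$, $q$ is negligible, so Lemma 3.3 and (16) give $\|\rho\|\lesssim\sqrt n\delta\beta/\sqrt L$.

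**The vector $w$.** We bound the entries of $c$ in three groups.

* Let $k\in S$. If $c_k\ge0$, then $u_k\le1\le u_k^{[0]}$, and (5) gives $\theta_k\le G_k+1$. If $c_k<0$, then $u_k>1$, and (5) gives $\theta_k\ge-3L$. In both cases $|c_k|\le L^8+3L+|\theta_k-c_k|$.
* Let $k\in U\cap J$, so that $c_k\le0$ and $\theta_k>1+G_k-q$. Then $\theta_k>0$ if $k\notin\mathcal E_t$, and $\theta_k\ge-4L$ otherwise. Hence $|c_k|\le4L\,\mathbf 1\{k\in\mathcal E_t\}+|\theta_k-c_k|$.
* Let $k\in B$, so that $c_k\le0$. If $u_k\le\beta$, then $|c_k|\le2$. Otherwise Lemma 3.5 gives $\theta_k\ge-\Delta-2L^2$. In both cases $|c_k|\le\Delta+2L^2+|\theta_k-c_k|$.

Together with (4) and (7), these bounds give

$$
\|c\|\lesssim L^8\sqrt r+L\sqrt{|\mathcal E_t|}+\sqrt m(\Delta+L^2)\lesssim\sqrt n\,\alpha/\sqrt L.
$$

By (7) again, $\|w\|\lesssim\|c\|/\sqrt n+\delta\lesssim\alpha/\sqrt L$.

**The gains for GD.** Since $\Lambda\preceq I$, Lemma 3.4 gives $\|\Gamma\|\le6L^{-4}+\mathrm{negl}$. By (9), up to a negligible error, $\Gamma$ is a mixture of matrices $zz^\ast$ over modes at earlier times, with total mass $q=O(L)$. Lemma 3.6 therefore gives $G_k\lesssim L^7$ for $k\notin B$, and $\operatorname{tr}((I-P)\Gamma)\lesssim L^{-7}$.

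An index $j\in J\setminus\mathcal E_t$ also lies outside every earlier exceptional set. Lemma 3.6 and the definition of $\mathcal E_t$ thus give

$$
\|\Gamma^{1/2}(I-P)g_j\|\lesssim L^{-1},\qquad\big|\,\|\Gamma^{1/2}Pg_j\|^2-q\,\big|\le\tfrac14+O(L^{-7}).
$$

Expanding $G_j=\|\Gamma^{1/2}g_j\|^2$ yields $|G_j-q|\le\frac14+O(L^{-1/2})$.

**The gains for SGD.** Write $B=\{k_0\}$. By Lemma 3.6, each mode has the form $z=ba_{k_0}+z_\perp$ with $\|z_\perp\|\lesssim L^{-4}$ and $|b|=1+O(L^{-4})$. Lemma E.1(b) and (d) give

$$
\|z\|_\infty\lesssim L^{-4},\qquad\|g_k\odot z\|=1+O(L^{-7/2})\quad(k\ne k_0).
$$

Up to a negligible error, $\Gamma$ is a mixture of matrices $\operatorname{diag}(zz^\ast)$ with total mass $q$. Hence $\|\Gamma\|\lesssim L^{-7}$ and $G_k=q+O(L^{-5/2})$ for all $k\ne k_0$.

**Conclusion.** Each inequality in Definition 3.1 holds at time $t$ with slack at least $R^{-O(1)}$. One step changes $w$, $\Gamma$, $\rho$ and $\beta$ negligibly, and $\mathcal E_{t+1}\supseteq\mathcal E_t$. So time $t+1$ is good, and therefore $t^\ast=T+1$.

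Equation (2) follows from (8), Lemma 3.4 and $N=(1-O((r+m)/d))\|v^{[0]}\|^2$. At time $T$ it gives

$$
\|u-u^\star\|_1\le5\tau^2dR^{-3}<\epsilon^2.
$$

Thus $|v_k|<\epsilon$ for $k\notin S$. For $k\in S$ we have $v_k>0$, so $|v_k-1|\le|u_k-1|<\epsilon$. ∎

## E Helper Lemmas

We use three standard inequalities (Vershynin, 2018, Chapters 2, 6 and 7). Below, $c>0$ denotes an absolute constant.

* **Singular values.** Those of an $n\times s$ standard Gaussian matrix, $s\le n$, lie within $\sqrt s+x$ of $\sqrt n$ except with probability $2e^{-cx^2}$.
* **Hanson–Wright.** For a standard Gaussian vector $g$, $\Pr(|g^\top Mg-\operatorname{tr}M|>x)\le2\exp(-c\min(x^2/\|M\|_F^2,\,x/\|M\|))$.
* **Bernstein.** For independent centered $X_j$ with sub-exponential norm $O(1)$, $\Pr(|\sum_j\pi_jX_j|>x)\le2\exp(-c\min(x^2/\|\pi\|^2,\,x/\|\pi\|_\infty))$.

An admissible $\Gamma$ has $\|\Gamma\|_F^2\le28L^{-3}$. Hanson–Wright therefore gives

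$$
\Pr\big(|g^\top\Gamma g-\operatorname{tr}\Gamma|>\tfrac1{16}\big)\le e^{-cL^3}.\tag{17}
$$

**Lemma E.1.** *With probability at least $0.999$, the following hold.*

*(a) $\|A_U^\top A_U-I\|\le L^{-4}$ for every $U\subset[d]$ with $|U|\le s$.*

*(b) $|a_k^\top a_l|\lesssim\sqrt{L/n}$ for $k\ne l$, $\|g_k\|_\infty\lesssim\sqrt L$ for all $k$, and $\|\rho_0\|\le8\tau^2\sqrt d$.*

*(c) For GD, $\|Pg_j\|^2\le2m$ for all $j\in J$. Moreover, for every admissible $\Gamma$ with $\Gamma=P\Gamma P$, at most $m^2$ indices $j\in J$ satisfy $|g_j^\top\Gamma g_j-\operatorname{tr}\Gamma|>1/8$.*

*(d) For SGD with $B=\{k_0\}$, $\|g_k\odot a_{k_0}\|=1+O(L^{-4})$ for all $k\ne k_0$.*

*Proof.* (a) The singular value bound and a union bound over at most $d^s$ sets of size $s$ give deviation $O(\sqrt{sL/n})=O(L^{-9/2})$.

(b) These are Gaussian and chi-squared tail bounds, combined with union bounds. For the last one, $\rho_0\sim\mathcal N(0,\|u^{[0]}-u^\star\|^2I/n)$.

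(c) Condition on the columns in $B$. The vectors $Pg_j$ are then independent standard Gaussians in an $m$-dimensional space, which gives the first statement. Take a $1/(100m)$-net of the matrices in question, in operator norm, with $(O(m))^{m^2}$ elements. By (17), the probability that some net point has $m^2$ deviations larger than $1/16$ is at most $(O(m)\,d\,e^{-cL^3})^{m^2}$. Moving to the nearest net point changes each deviation by at most $3/100<1/16$.

(d) Condition on $a_{k_0}$ and apply Hanson–Wright to $M=\operatorname{diag}(a_{k_0}^{\odot2})$. By (a) and (b), $\operatorname{tr}M=1+O(L^{-4})$, and both $\|M\|$ and $\|M\|_F^2$ are $O(L/n)$. A union bound over $k$ finishes the proof. ∎

**Lemma E.2.** *Let $\pi_j=u_j^{[0]}/N$. With probability at least $0.999$, the following holds for all admissible $\Gamma$ and all $\|w\|\le\alpha$. Put $\phi(g)=g^\top w-g^\top\Gamma g+\operatorname{tr}\Gamma$ and*

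$$
\chi=e^{\operatorname{tr}\Gamma}\det(I+2\Gamma)^{-1/2}e^{w^\top Kw/2}.
$$

*Then $\chi=1+O(L^{-3})$, and*

$$
\sum_{j\in J}\pi_je^{\min(\phi(g_j),1)}\big(1,\ g_j,\ g_jg_j^\top\big)=\chi\big(1,\ Kw,\ K+Kww^\top K\big)+O(\delta).
$$

*Proof.* Expanding the logarithm gives $|\log\chi|\lesssim\|\Gamma\|_F^2+\alpha^2\lesssim L^{-3}$. Completing the square shows that $e^\phi$ times the standard Gaussian density equals $\chi$ times the density of $\mathcal N(Kw,K)$. The main term on the right is therefore the expectation of the left side with the cap at $1$ removed.

It suffices to test against $\psi(g)\in\{1,\ z^\top g,\ (z^\top g)(z'^\top g)\}$ for real unit vectors $z,z'$. By (17) and a Gaussian tail bound, $\Pr(\phi>1)\le e^{-cL^3}$. Completing the square again gives $\mathbb E[e^{2\phi}\psi^2]=O(1)$. By Cauchy–Schwarz, the cap changes the expectation by $O(e^{-cL^3/2})\le\delta$.

The variables $e^{\min(\phi,1)}\psi$ have sub-exponential norm $O(1)$, and $\pi_j\le8/d$. For fixed $(\Gamma,w,z,z')$ and a large constant $C'$, Bernstein's inequality bounds the probability of a deviation larger than $C'\delta$ by $2\exp(-cC'd\delta^2)$.

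The parameter set has dimension $O(n^2)$ for GD and $O(n)$ for SGD. In both cases it has a $d^{-4}$-net of log-cardinality $O(d\delta^2)$, so a union bound controls all net points. Except with probability $de^{-cn}$, we have $\|g_j\|^2\le2n$ for all $j$. The sum and its expectation are then $O(n^2)$-Lipschitz in the parameters, which extends the bound from the net to the whole set. ∎
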